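# Blind Irreversible Protection at Nearly the Planner's Cost in Undirected Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptive SIS model of Ogura and Preciado, a node cuts its edges knowing only its own state, yet the cost-optimal cutting rates come from a spectral program that needs the whole graph. We ask whether the nodes can do as well from their own infection histories, when a rate that has been raised can never be lowered. We treat the exact Markov process on connected undirected graphs, assuming bounded node parameters, a common rewiring rate, strongly convex costs, and a maximal cutting rate that stabilizes with a margin. We give a rule with a small parameter $\varepsilon$ that needs a common clock, but no communication and no knowledge of the graph or the transmissibility. Its expected final cost exceeds that of the spectral design by $O(\varepsilon)$ per node, and its mean-square overshoot of the individual optimal rates is $O(\varepsilon)$. If infections are imported at a known rate $b\ge0$, the mean infected fraction up to time $t$ is $O((b+t^{-\varepsilon/3})/\varepsilon)$. The constants do not depend on the graph. On graphs without hubs, in the limit of weak edges and then rare importation, the rule recovers the optimal rates, and no irreversible policy with equally low prevalence is asymptotically cheaper. On directed graphs, no rule using only private histories has such guarantees.

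## I. Introduction

Temporary removal of contacts is a basic way to contain a spreading process. Ogura and Preciado [1], [2] studied it in an adaptive susceptible-infected-susceptible (SIS) model related to that of Guo et al. [3]. Extending the method of [4], they found the cheapest cutting rates that satisfy a spectral stability condition. They stress in [1] that their nodes do not know the states of their neighbors. The rates, however, are supplied by a planner who knows the entire network, and their simulations show no simple relation between these rates and node centralities. It is natural to ask whether the planner is needed.

Existing ways of removing the planner from epidemic control either use more information or give no cost guarantee. The distributed algorithms in [5], [6] reach an optimum by exchanging messages. Protection proportional to degree [7] is local, but is not optimal for general costs. Communication-free learning in games [8] relies on repeatedly trying and abandoning actions. The closest works are those of Sun et al. [9] and Walsh et al. [10], in which each node adjusts a monotone gain by integrating a power of its own state. They prove stabilization and convergence of the gains for linear systems and for the mean-field SIS equations, respectively. To our knowledge, the limiting gains have not been shown to be nearly cost-optimal, even in those deterministic models.

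The difficulty is overshoot. A node may be infected often because its neighbors are not yet protected, and whatever it buys in response is paid for permanently. This paper shows that the overshoot can be made arbitrarily small in the exact stochastic model, where a node observes only a binary signal. Under Assumption 2.5, our rule comes within $O(\varepsilon)$ per node of the planner's cost, uniformly over undirected graphs. Our bound on the time it needs is independent of the size of the network, but is at least exponential in $1/\varepsilon$.

Power-law adaptation comes from [9], [10], and dead zones are standard in adaptive control. Reaching a monotone fixed point through local measurements is familiar from power control [11]. The new step is to accumulate a node's infection counts in a high $\ell^K$ norm and use the result as its dual price. Minkowski's inequality then bounds the prices, whatever the order in which outbreaks reach the nodes.

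Section II states the problem. Section III analyzes the planner's design and the infection counts, and Section IV presents the rule. Section V proves lower bounds for weak edges and for directed graphs. Section VI works out an example.

### A. Mathematical Preliminaries

Inequalities between vectors, and the positive part $(\cdot)_+$, are entrywise. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_K$ for the $\ell^K$ norm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

Let $\eta(X)$ be the largest real part of an eigenvalue of $X$. We use the Perron–Frobenius theorem in the following form. If $X$ is irreducible with nonnegative off-diagonal entries, then $\eta(X)$ is a simple eigenvalue with a positive eigenvector, and $\eta(X)\le a$ if and only if $Xr\le ar$ for some $r>0$.

We also use the isometry for compensated jump martingales, and the fact that two such martingales without common jumps are uncorrelated.

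## II. Adaptive SIS Model with Irreversible Protection

Let $\mathcal G_0$ be an undirected graph with $n\ge2$ nodes, adjacency matrix $A$ and degrees $d_i$. We write $j\sim i$ for adjacency in $\mathcal G_0$. Let $x_i\in\{0,1\}$ indicate that node $i$ is infected, and let $a_{ij}\in\{0,1\}$ indicate that the edge $\{i,j\}$ of $\mathcal G_0$ is present.

**Definition 2.1.** The *adaptive SIS model* starts from an arbitrary state and has the following transitions:

- A susceptible node $i$ becomes infected at rate $\lambda_i=b+\beta h_i\sum_{j\sim i}a_{ij}x_j$.
- An infected node $i$ recovers at rate $\delta_i$.
- A present edge $\{i,j\}$ is cut at rate $\phi_ix_i+\phi_jx_j$.
- An absent edge of $\mathcal G_0$ is restored at rate $\psi$.

Here $\beta>0$ is the transmissibility and $h_i$ is the relative susceptibility of node $i$. The rate $b\ge0$ models imported infections, as in [12]. For $b=0$, this is the model of [1] with infection rates $\beta h_i$ and a common rewiring rate. We put $p_i(t)=E[x_i(t)]$ and define the *prevalence*
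$$\bar p(t)=\frac1{nt}\int_0^t\sum_ip_i(\sigma)\,d\sigma .$$
Cutting rates $\phi\in[\underline\phi,\bar\phi]^n$ have cost $C(\phi)=\sum_if_i(\phi_i)$.

**Definition 2.2.** A *policy* is an adapted right-continuous process $\phi(t)\in[\underline\phi,\bar\phi]^n$. It is *irreversible* if every $\phi_i(t)$ is nondecreasing, and its cost is then $C(\phi(\infty))$. It is *blind* if $\phi_i(t)$ is a fixed function of $t$, the history $(x_i(\sigma))_{\sigma\le t}$, the private data $h_i,\delta_i,f_i$, and the constants $b,\psi,\underline\phi,\bar\phi$.

A blind node does not know $\beta$, $n$, or even its own degree.

**Remark 2.3.** Charging for the time average of $C(\phi(t))$ would make the problem trivial. A rate acts only while its node is infected, so a node could hold $\bar\phi$ at those times and $\underline\phi$ otherwise. Irreversibility preserves the meaning of $f_i$ in [1] as the price of a standing capacity.

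The planner of [1] requires $\eta(M)\le-\alpha$ for a decay rate $\alpha$. The matrix $M$ acts on vectors $(p_i,q_{ij})$, indexed by nodes and ordered edges, by
$$
\begin{aligned}
(M(p,q))_i&=-\delta_ip_i+\beta h_i\textstyle\sum_{k\sim i}q_{ki},\\
(M(p,q))_{ij}&=\psi p_i-(\delta_i+\psi+\phi_i)q_{ij}+\beta h_i\textstyle\sum_{k\sim i}q_{ki}.
\end{aligned}
$$
It is irreducible when $\mathcal G_0$ is connected [1, Sec. III]. Let $\phi^*$ minimize $C$ subject to $\eta(M)\le0$, and put $C^*=C(\phi^*)$. Then $C^*$ is at most the planner's cost for every $\alpha>0$.

**Problem 2.4.** Find a blind irreversible policy that keeps the prevalence small at a cost close to $C^*$, uniformly over graphs.

For $0\le\alpha<\min_i\delta_i$, define
$$v_i^\alpha(\phi_i)=(\delta_i-\alpha)\Big(1+\frac{\phi_i}{\delta_i-\alpha+\psi}\Big),\qquad u_i^\alpha=\frac{v_i^\alpha}{h_i},$$
and $U^\alpha(\phi)=\operatorname{diag}(u_i^\alpha(\phi_i))$. These quantities decrease with $\alpha$. We omit the superscript when $\alpha=0$, and write $\bar v_i$, $\bar u_i$, $\bar U$ for the values at $\bar\phi$.

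**Assumption 2.5.** The graph $\mathcal G_0$ is connected, and the following hold for some $L\ge2$ and $\alpha\ge0$.

1. The numbers $h_i$, $\delta_i$, $\delta_i-\alpha$ and $\psi$ lie in $[1/L,L]$, and $0\le\underline\phi<\bar\phi\le L$.
2. Each $f_i$ is nondecreasing and $L$-Lipschitz, and $f_i(\phi)-\phi^2/(2L)$ is convex.
3. $\beta A\preceq(1-1/L)\bar U^\alpha$.

By Proposition 3.1 below, item 3 says that the maximal rates meet the planner's requirement with a margin. Only Theorem 4.3 needs $\alpha>0$.

Item 2 holds, for some $L$, for every nonconstant nondecreasing cost allowed in [1, Sec. V]. Indeed, a nonconstant posynomial $F(x)=\sum c_kx^{a_k}$ with $F'\le0$ satisfies $x^2F''=\sum c_ka_k^2x^{a_k}-xF'>0$.

Assumption 2.5 is in force except in Theorem 5.3. **The letter $c$ denotes constants that depend only on $L$.**

## III. Analysis of Prices and Infection Counts

This section shows that the planner's dual prices and the observed infection counts obey similar linear relations.

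Each $u_i$ is affine, with values in $[L^{-2},2L^2]$ and slope $u_i'\in[1/(2L^3),L]$. Define the *response* of node $i$ to a price $y\ge0$ by
$$\Phi_i(y)=\arg\min_{\underline\phi\le\phi\le\bar\phi}\{f_i(\phi)-y^2u_i(\phi)\}.$$
Strong convexity and the Lipschitz bound give, respectively,
$$
\begin{gathered}
0\le\Phi_i(y)-\Phi_i(y')\le L^2(y^2-y'^2)\quad\text{for } y\ge y',\\
\Phi_i(y)=\bar\phi\quad\text{for } y\ge y_0:=2L^2.
\end{gathered}\tag{1}
$$

**Proposition 3.1.** We have $\eta(M)\le-\alpha$ if and only if $\beta A\preceq U^\alpha(\phi)$. Moreover, there is a vector $y^*$, either zero or positive, such that
$$\phi_i^*=\Phi_i(y_i^*),\qquad U(\phi^*)y^*=\beta Ay^*.\tag{2}$$

*Proof.* Suppose that $M(p,q)\le-\alpha(p,q)$ with $(p,q)>0$. Put $\nu_i=\beta h_i\sum_{k\sim i}q_{ki}$ and $r_i=\nu_i/v_i^\alpha$. The node rows give $p_i\ge\nu_i/(\delta_i-\alpha)$, and the edge rows then give $q_{ij}\ge r_i$. Hence $\beta Ar\le U^\alpha r$.

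Conversely, given such an $r>0$, the choice $q_{ij}=r_i$ and $p_i=v_i^\alpha r_i/(\delta_i-\alpha)$ satisfies $M(p,q)\le-\alpha(p,q)$. The Perron–Frobenius theorem proves the equivalence.

The function $\Lambda(\phi)=\eta(\beta A-U(\phi))$ is convex and differentiable, with $\partial_i\Lambda=-u_i'\omega_i^2$, where $\omega$ is the positive unit eigenvector. It is negative at the maximal rates. By Slater's condition, there is $\mu\ge0$ with $\mu\Lambda(\phi^*)=0$ such that $\phi^*$ minimizes $C(\phi)+\mu\nabla\Lambda(\phi^*)^\top\phi$ over the box. Take $y^*=\sqrt\mu\,\omega$. ∎

Divide time into *phases* $[t_{k-1},t_k)$, where $t_0=0$ and $t_k=t_{k-1}+k^2$. Consider a policy that uses constant rates $\phi_{ik}$ during phase $k$. Let $N_{ik}$ be the number of times that node $i$ becomes infected in this phase, and put
$$r_{ik}=\frac{N_{ik}}{k^2\,v_i(\phi_{ik})}.$$

**Lemma 3.2.** There are random variables $\zeta_{ik}\ge0$ with $E\sum_{i,k}\zeta_{ik}^2\le cn$ such that
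$$u_i(\phi_{ik})\,r_{ik}\le\frac b{h_i}+\beta\sum_{j\sim i}r_{jk}+\zeta_{ik}.\tag{3}$$
Also, $E\sup_kr_{ik}^2\le c$.

*Proof.* Fix a phase $k$. For $j\sim i$, define
$$w_{ji}=x_j\,\frac{\psi+\delta_ja_{ij}}{\delta_j(\delta_j+\psi+\phi_j)}\in[0,1/v_j].\tag{4}$$
Recoveries of $j$ and switches of $\{i,j\}$ give $w_{ji}$ the drift
$$x_j\,\frac{-(\psi+\delta_ja_{ij})-(\phi_j+\phi_ix_i)a_{ij}+\psi(1-a_{ij})}{\delta_j+\psi+\phi_j}\le-a_{ij}x_j.\tag{5}$$
Each infection of $j$ raises $w_{ji}$ by at most $1/v_j$. Integrating over the phase gives
$$\int a_{ij}x_j\,dt\le\frac{N_{jk}+1}{v_j}+W_{ji},$$
where $W_{ji}$ is the compensated sum of the recovery and switching jumps. These jumps have bounded sizes and rates, so $EW_{ji}^2\le ck^2$. For fixed $i$, the $W_{ji}$ are uncorrelated.

Two infections of a node are separated by a recovery. Hence $N_{ik}\le1+R_{ik}$, where $R_{ik}$ is Poisson with mean $\delta_ik^2$. This proves the last claim, because $\sum_kE(R_{ik}/k^2-\delta_i)^2\le c$. Compensating the infections of $i$, we also get $N_{ik}\le\int\lambda_i\,dt+W_i$ with $EW_i^2=EN_{ik}\le ck^2$.

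Dividing by $h_ik^2$, we obtain (3) with
$$\zeta_{ik}=k^{-2}\Big(L\beta d_i+\beta\Big|\sum_{j\sim i}W_{ji}\Big|+L|W_i|\Big).$$
Assumption 2.5 gives $\|\beta A\|\le c$. Therefore $\sum_i\beta^2d_i\le\sum_i\beta^2d_i^2=\|\beta A\mathbf 1\|^2\le cn$. It follows that $E\sum_i\zeta_{ik}^2\le cn/k^2$, which is summable in $k$. ∎

For constant rates $\phi$, the stationary law is unique, since the infection-free state with all edges present is accessible from every state. Let $\pi_i(\phi)$ be the stationary infection probability of node $i$, and let $\pi(\phi)$ be its average over the nodes. Balancing infections against recoveries gives $\pi_i\ge b/(b+\delta_i)$.

**Lemma 3.3.** Under any irreversible policy, $\bar p(\infty):=\lim_{t\to\infty}\bar p(t)$ exists and equals $E\,\pi(\phi(\infty))$.

*Proof.* Let $X_t$ be the state and $\mathcal L_\phi$ the generator. For each function $F$ on the finite state space, the martingale $F(X_t)-F(X_0)-\int_0^t\mathcal L_{\phi(\sigma)}F(X_\sigma)\,d\sigma$ has bounded jumps and jump rates. It is therefore $o(t)$ almost surely. Since $\phi(t)$ converges, every limit point of the empirical occupation measure is stationary for $\mathcal L_{\phi(\infty)}$. Uniqueness and bounded convergence finish the proof. ∎

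## IV. Blind Protection Strategy

Fix $0<\varepsilon\le1/(2L)$ and put $K=1/\varepsilon$. Node $i$ keeps a price $y_{ik}$, starting from $y_{i1}=0$, and follows the rule
$$\boxed{\ \phi_{ik}=\Phi_i(y_{ik}),\qquad s_{ik}=(\varepsilon r_{ik}-by_{ik})_+,\qquad y_{i,k+1}=(y_{ik}^K+s_{ik}^K)^{1/K}.\ }\tag{6}$$
This policy is blind and irreversible. Define
$$\xi_i=\frac1{h_i}+\Big(\sum_k\zeta_{ik}^2\Big)^{1/2}+\bar u_i\sup_kr_{ik},$$
so that $E\|\xi\|^2\le cn$ by Lemma 3.2. The next proposition says that the prices always satisfy one side of the optimality condition (2), up to a small error.

**Proposition 4.1.** Fix $m\ge1$, and put $Y_i=y_{i,m+1}$ and $z=2^{-\varepsilon}Y$. Almost surely, for every $i$,
$$u_i(\Phi_i(z_i))\,z_i\le2^\varepsilon\beta(Az)_i+\varepsilon\xi_i.\tag{7}$$

*Proof.* Write $\hat u=u_i(\Phi_i(z_i))$. We may assume that
$$\hat uz_i>\beta(AY)_i+\varepsilon/h_i,\tag{8}$$
since otherwise (7) already holds. Then $z_i>0$. Let $l\le m$ be the last phase with $y_{il}<z_i$.

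For $l<k\le m$ we have $y_{ik}\ge z_i$, and hence $u_i(\phi_{ik})\ge\hat u$. For every $j$ we have $\varepsilon r_{jk}\le s_{jk}+bY_j$. Thus (3) gives
$$\hat u(\varepsilon r_{ik}-by_{ik})\le\beta\sum_{j\sim i}s_{jk}+\varepsilon\zeta_{ik}+b\Big[\frac\varepsilon{h_i}+\beta(AY)_i-\hat uz_i\Big].$$
The bracket is negative by (8), so
$$\hat us_{ik}\le\beta\sum_{j\sim i}s_{jk}+\varepsilon\zeta_{ik}\qquad(l<k\le m).$$
Since $Y_j=\|(s_{jk})_{k\le m}\|_K$ and $K\ge2$, Minkowski's inequality yields
$$\hat u\,\|(s_{ik})_{l<k\le m}\|_K\le\beta(AY)_i+\varepsilon\Big(\sum_k\zeta_{ik}^2\Big)^{1/2}.\tag{9}$$
On the other hand, $Y_i^K=2z_i^K$, and therefore
$$\sum_{k=l}^ms_{ik}^K=Y_i^K-y_{il}^K\ge z_i^K.$$
Hence $z_i\le s_{il}+\|(s_{ik})_{l<k\le m}\|_K$. Combining this with (9) and $s_{il}\le\varepsilon\sup_kr_{ik}$ proves (7). ∎

We can now solve Problem 2.4.

**Theorem 4.2.** Under Assumption 2.5, for every $b\ge0$ and every initial state, the rule (6) satisfies:

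- (a) $E\,C(\phi(\infty))\le C^*+c\varepsilon n$.
- (b) $E\sum_i(\phi_i(\infty)-\phi_i^*)_+^2\le c\varepsilon n$.
- (c) $\bar p(t)\le c\,(b+t^{-\varepsilon/3})/\varepsilon$ for all $t\ge1$.

In particular, the final rates, used as a constant design, satisfy $E\,\pi(\phi(\infty))\le cb/\varepsilon$.

*Proof.* We first bound the prices. By (1), $\bar u_iz_i\le u_i(\Phi_i(z_i))z_i+\bar u_iy_0$. Insert (7), multiply by $z_i$, and sum. Since $2^\varepsilon\le1+\varepsilon$, item 3 of Assumption 2.5 gives
$$z^\top\bar Uz\le\Big(1-\frac1{2L}\Big)z^\top\bar Uz+\|z\|\,(\|\xi\|+c\sqrt n).$$
Thus $\|z\|\le c(\|\xi\|+\sqrt n)$ for every $m$.

From now on, $Y$ and $z$ denote the limits as $m\to\infty$. They satisfy $E\|Y\|^2\le cn$, and (7) still holds by continuity. Put $\hat\phi_i=\Phi_i(z_i)$ and $\chi=\xi+\beta Az$. Then
$$U(\hat\phi)z\le\beta Az+\varepsilon\chi,\qquad E\,z^\top\chi\le cn.\tag{10}$$
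Applying (1) separately for $z_i\ge y_0$ and for $z_i<y_0$, we also get
$$0\le\phi_i(\infty)-\hat\phi_i\le L^2(4^\varepsilon-1)y_0^2\le c\varepsilon.\tag{11}$$

(a) The definition of $\Phi_i$, the inequality $\beta A\preceq U(\phi^*)$, and (10) give in turn
$$C(\hat\phi)-C^*\le z^\top\big(U(\hat\phi)-U(\phi^*)\big)z\le z^\top\big(U(\hat\phi)-\beta A\big)z\le\varepsilon z^\top\chi.$$
Take expectations and use (11).

(b) Put $\tilde z=(z-y^*)_+$ and $u_i^*=u_i(\phi_i^*)$. Subtracting (2) from (10) gives
$$(u_i(\hat\phi_i)-u_i^*)z_i+u_i^*(z_i-y_i^*)\le\beta(A\tilde z)_i+\varepsilon\chi_i.$$
Multiply by $\tilde z_i$ and sum. Since $\tilde z^\top(U(\phi^*)-\beta A)\tilde z\ge0$ and $\tilde z\le z$, we obtain
$$\sum_iu_i'\,(\hat\phi_i-\phi_i^*)\,z_i\tilde z_i\le\varepsilon z^\top\chi.$$
If $\tilde z_i=0$, then $\hat\phi_i\le\phi_i^*$. Otherwise, (1) gives $0\le\hat\phi_i-\phi_i^*\le2L^2z_i\tilde z_i$. Hence $\sum_i(\hat\phi_i-\phi_i^*)_+^2\le c\varepsilon z^\top\chi$, and (b) follows from (10) and (11).

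(c) Choose $m$ with $t_{m-1}<t\le t_m$, so that $t\le m^3\le24t$. Counting recoveries gives $\delta_i\int_0^tp_i\le1+E\sum_{k\le m}N_{ik}$. By (6) and Hölder's inequality,
$$\sum_{k\le m}N_{ik}\le\frac{cm^2}\varepsilon\sum_{k\le m}(s_{ik}+bY_i)\le\frac{cm^3}\varepsilon\,(m^{-\varepsilon}+b)\,Y_i.$$
Summing over $i$ and using $E\sum_iY_i\le cn$ proves (c). The last assertion follows from Lemma 3.3. ∎

Without importation, we can also meet the exponential decay requirement of [1], provided that the nodes share one random number drawn in advance. Let $T=\varepsilon^{-9/\varepsilon}$, and let $\tau$ be uniform on $[0,T]$, independently of the epidemic. The nodes follow (6) until $\tau$ and then freeze their rates. At the first time $t\ge\tau$ at which $x_i(t)=1$, node $i$ moves permanently to $\bar\phi$.

**Theorem 4.3.** Let $b=0$, and let Assumption 2.5 hold with $\alpha>0$. This policy satisfies
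$$E\,C(\phi(\infty))\le C^*+c\varepsilon n,\qquad\frac1n\sum_ip_i(t)\le c\,e^{-\alpha(t-T)}\quad(t\ge0).$$

*Proof.* Theorem 4.2(c) gives $E\|x(\tau)\|^2\le c\varepsilon^2n$. Only infected nodes cut edges, so after $\tau$ the process evolves as if all rates were $\bar\phi$.

Condition on $\tau$ and on the history up to $\tau$. Let $N_i$ count the infections of node $i$. For $t\ge\tau$, define the finite quantities
$$Z_i=x_i(\tau)+E\int_\tau^te^{\alpha(\sigma-\tau)}\,dN_i(\sigma).$$
Define $w_{ji}^\alpha$ by (4), with $\delta_j-\alpha$ in place of $\delta_j$ and $\bar\phi$ in place of $\phi_j$. The computation (5), applied to $e^{\alpha(\sigma-\tau)}w_{ji}^\alpha$, gives
$$E\int_\tau^te^{\alpha(\sigma-\tau)}a_{ij}x_j\,d\sigma\le r_j:=Z_j/\bar v_j^\alpha.$$
Therefore $\bar U^\alpha r\le Lx(\tau)+\beta Ar$. Multiplying by $r^\top$ and using item 3 of Assumption 2.5, we get $\|Z\|\le c\|x(\tau)\|$, uniformly in $t$.

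Since $\delta_i\ge\alpha$, node $i$ is infected at time $t$ with conditional probability at most $e^{-\alpha(t-\tau)}Z_i$. This proves the decay bound for $t\ge T$, and the bound is trivial for $t<T$.

The conditional probability that $i$ is infected at some time in $[\tau,t]$ is at most $Z_i$. So the expected number of nodes that move to $\bar\phi$ is at most $c\sqrt n\,E\|x(\tau)\|\le c\varepsilon n$. Each adds at most $L^2$ to the cost, and Theorem 4.2(a) bounds the cost incurred before $\tau$. ∎

**Remark 4.4.** The final rates in Theorem 4.3 need not give decay rate $\alpha$ as a constant design, since only the nodes that meet the infection after $\tau$ are upgraded. Also, linear and other merely convex costs can be treated by adding $\kappa\phi^2$ to each $f_i$. This changes every total cost by at most $\kappa L^2n$, and the constants then depend on $\kappa$ as well.

## V. Lower Bounds

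The spectral condition is only sufficient, so a better-informed policy might pay less than $C^*$. We show that it cannot save much when the edges are weak and there are no hubs. The logarithmic step in the proof is the device behind the Donsker–Varadhan formula for a principal eigenvalue [13].

**Theorem 5.1.** In addition to Assumption 2.5, suppose that $0<b\le1/2$ and $\beta d_i<\bar u_i$ for all $i$. Every irreversible policy, even one that observes the graph and all states, satisfies
$$E\,C(\phi(\infty))\ge C^*+\frac{E\|\phi(\infty)-\phi^*\|^2}{2L}-cn\Big(\bar p(\infty)\log^2\frac1b+\frac{\sqrt\beta}b\Big).$$

*Proof.* Write $y=y^*$. Strong convexity and (2) give, for all constant rates $\phi$,
$$C(\phi)-C^*\ge\frac{\|\phi-\phi^*\|^2}{2L}+y^\top(U(\phi)-\beta A)y.$$
By Lemma 3.3, it suffices to show that
$$y^\top(\beta A-U(\phi))y\le cn\big(\pi(\phi)\log^2(1/b)+\sqrt\beta/b\big).\tag{12}$$
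We may assume $y>0$. If its largest entry $y_i$ exceeded $y_0$, then (1) and (2) would give $\bar u_i\le\beta d_i$. Hence $y\le y_0\mathbf 1$.

Run the stationary process with rates $\phi$ on the whole time axis. Note that $b\le\lambda_i\le c$. For $j\sim i$, the vector $X=(x_j,a_{ij}x_j)^\top$ has drift
$$\Gamma_jX+(1-x_j)\lambda_j\begin{pmatrix}1\\a_{ij}\end{pmatrix}-\begin{pmatrix}0\\\phi_ix_ia_{ij}x_j\end{pmatrix},\qquad\Gamma_j=\begin{pmatrix}-\delta_j&0\\\psi&-\delta_j-\psi-\phi_j\end{pmatrix}.$$
The matrix $e^{\Gamma_j\sigma}$ is nonnegative. The sum $g_j(\sigma)$ of its second row satisfies $g_j(\sigma)\le e^{-\delta_j\sigma}$ and $\int_0^\infty g_j=1/v_j$.

Put $\theta=L\log(1/b)$, and let $H_i$ be the event that $x_i=0$ throughout $[-\theta,0]$. On $H_i$, variation of constants gives
$$(a_{ij}x_j)(0)\ge\int_0^\theta g_j(\sigma)\,\big[a_{ij}(1-x_j)\lambda_j\big](-\sigma)\,d\sigma+V_{ji}.\tag{13}$$
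Here $V_{ji}$ is an integral against the compensated jumps of $x_j$ and $a_{ij}$. Its integrand decays exponentially in the lag and the jump rates are bounded, so $EV_{ji}^2\le c$. For fixed $i$, these integrals are uncorrelated. Hence
$$E\Big|\beta h_i\sum_{j\sim i}V_{ji}\Big|\le c\beta\sqrt{d_i}\le c\sqrt\beta.$$

Let $G_{ij}(\sigma)=H_i\cap\{a_{ij}(-\sigma)=1,\ x_j(-\sigma)=0\}$ for $\sigma\le\theta$, and let it be empty for $\sigma>\theta$. Define
$$Q_{ij}(\sigma)=\frac{\lambda_j(-\sigma)/(v_jy_j)}{\lambda_i(0)/(v_iy_i)}.$$
Multiply (13) by $\beta h_i1_{H_i}/\lambda_i(0)$ and sum over $j\sim i$. The left side is then at most one. Now take expectations, multiply by $u_iy_i^2$, and sum over $i$. This gives
$$\beta\sum_i\sum_{j\sim i}y_iy_j\int_0^\infty v_jg_j(\sigma)\,E\big[1_{G_{ij}(\sigma)}Q_{ij}(\sigma)\big]\,d\sigma\le y^\top U(\phi)y+\frac{cn\sqrt\beta}b.\tag{14}$$

We bound the left side from below using
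$$1_GQ\ge1+\log Q-1_{G^c}(1+\log Q).$$
The constant term contributes $\beta y^\top Ay$. By stationarity, $E\log Q_{ij}(\sigma)$ is independent of $\sigma$ and antisymmetric in $(i,j)$. It therefore contributes zero.

For the last term, $Q_{ij}\le cy_i/(by_j)$ and $y_j\log(y_i/y_j)\le y_i$ imply
$$y_iy_j(1+\log Q_{ij})\le c\log(1/b).$$
Counting recoveries gives $P(H_i^c)\le(1+\delta_i\theta)\pi_i$. Balancing cuts against restorations gives $P(a_{ij}=0)\le\bar\phi(\pi_i+\pi_j)/\psi$. Finally, $\int_\theta^\infty v_jg_j\le cb\le c\pi_j$. Together these show that
$$\int_0^\infty v_jg_j(\sigma)\,P(G_{ij}(\sigma)^c)\,d\sigma\le c(\pi_i+\pi_j)\log(1/b).$$
Since $\beta d_i\le c$, the left side of (14) is at least $\beta y^\top Ay-cn\,\pi(\phi)\log^2(1/b)$. This proves (12). ∎

Combining Theorems 4.2 and 5.1 shows that, in this regime, the blind nodes find the planner's solution itself.

**Corollary 5.2.** Under the hypotheses of Theorem 5.1, suppose that $\beta\le b^3$ and $\varepsilon=\sqrt b\le1/(2L)$. Then the rule (6) has $\bar p(\infty)\le c\sqrt b$ and
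$$\frac1nE\|\phi(\infty)-\phi^*\|^2\le c\sqrt b\,\log^2(1/b).$$
Any irreversible policy with the same or lower long-run prevalence saves at most $c\sqrt b\log^2(1/b)$ per node in expected cost.

The model extends to directed graphs, as noted in [1]. An edge $j\to i$ then transmits only to $i$, and is cut and restored as before. The guarantees of Theorem 4.2 do not extend, because a node's history need not reveal how much it infects others.

**Theorem 5.3.** Let $\beta=h_i=\delta_i=\psi=1$, $f_i(\phi)=\phi^2$, $\underline\phi=0$, $\bar\phi\ge4\cdot10^6$ and $b>0$. For every $\kappa>0$ there is a family of directed acyclic graphs of bounded degree such that:

1. On each member, some constant rates of cost at most $\kappa n$ give $\bar p(\infty)\le2b$.
2. Every blind irreversible policy has $\bar p(\infty)>1/9$ or expected cost greater than $n$ on some member.

*Proof.* Put $d=10^6$ and choose an integer $B\ge\max(9,16d^2/\kappa)$. The member of depth $D\ge1$ has levels $0,\dots,D$. Level $l$ consists of the words in $\{1,\dots,Bd\}^l\times\{1,\dots,d\}^{D-l}$. A word of level $l-1$ points to a word of level $l$ when they agree outside position $l$. Each node and its ancestors form a complete $d$-ary tree. Level $D$ contains at least a fraction $1-1/B$ of the nodes.

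For item 1, use rate $0$ on level $D$ and rate $4d$ elsewhere. In stationarity, (5) gives $\pi_i\le b+\sum_{j\to i}\pi_j/(1+2d)$. Hence $\pi_i\le2b$ by induction on the level.

For item 2, first consider the stationary process for arbitrary constant rates, built from independent Poisson clocks. Fix a node $i$ of positive level. For $j\to i$, consider the event that:

- $x_j(0)=1$, and $j$ does not recover in $[0,2]$;
- the restoring clock of the edge rings in $[0,1]$;
- within time $1/(1+\phi_j)$ after its first ring, the transmission clock of the edge rings and the cutting clock of $j$ on this edge does not.

This event has probability at least $e^{-3}(1-e^{-1})^2\pi_j/(1+\phi_j)\ge\pi_j/(60(1+\phi_j))$. The events are independent over $j$, since the ancestor trees are disjoint. Each forces $i$ to be infected at some time in $[0,2]$, which has probability at most $3\pi_i$. Hence
$$3\pi_i\ge1-e^{-S},\qquad S=\sum_{j\to i}\frac{\pi_j}{60(1+\phi_j)}.$$
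It follows that $S\le6\pi_i$ if $\pi_i\le1/4$. Otherwise $S\le d\le6d\pi_i$. By concavity of the logarithm,
$$\log\pi_i\ge\log\frac d{360}+\frac1d\sum_{j\to i}\log\frac{\pi_j}{1+\phi_j}-1_{\{\pi_i>1/4\}}\log d.\tag{15}$$

Under a blind policy, the law of $(\phi_i(\infty),\pi_i(\phi(\infty)))$ depends only on the level $l$ of $i$, and not on $D$. Denote this pair by $(\phi^{(l)},\pi^{(l)})$. Suppose that $\bar p(\infty)\le1/9$ on every member. Lemma 3.3 holds unchanged for directed graphs, and taking $D=l$ gives $E\pi^{(l)}\le1/8$ for all $l\ge1$. Markov's and Jensen's inequalities then turn (15) into
$$E\log\pi^{(l+1)}\ge E\log\pi^{(l)}+\log\frac{\sqrt d}{360}-\log\big(1+E\phi^{(l)}\big).$$
Since $b/(1+b)\le\pi^{(l)}\le1$ and $\sqrt d/360>5/2$, some $l\ge1$ must have $E\phi^{(l)}>3/2$. On the member of depth $l$, the expected cost is at least $(8/9)(3/2)^2n>n$. ∎

## VI. Example

Let $\mathcal G_0$ be the complete bipartite graph with $d$ nodes on one side and $16d$ on the other. Take $\beta=1/d$, $h_i=\delta_i=\psi=1$, rates in $[0,32]$, and $f_i=u^2/2$, where $u(\phi)=1+\phi/2$.

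An interior response satisfies $u=y^2$, so (2) reads $y_1^3=16y_2$ and $y_2^3=y_1$. This gives $u=8$ on the small side and $u=2$ on the large side. The optimal cutting rates are $14$ and $2$, and $C^*=64d$. The cheapest uniform design ($u=4$) and the degree-proportional design ($u_i=\beta d_i$) both cost $136d$.

By Corollary 5.2, as $d\to\infty$ and then $b=\varepsilon^2\to0$, the final rates of (6) converge in mean square to $14$ and $2$. No node is told which side it is on, or that there are two sides.

## VII. Conclusion

Under Assumption 2.5, the information that a node uses to cut its edges, together with a clock, also suffices to choose its cutting rate at nearly the planner's cost. This remains true when no purchase can be undone. For weak edges without hubs and rare importation, further information has asymptotically no value to an irreversible policy. On directed graphs it can be indispensable.

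Two questions remain open. Our bound needs time $b^{-3/\varepsilon}$ to reach prevalence $O(b/\varepsilon)$, and we do not know whether time polynomial in $1/b$ and $1/\varepsilon$ is possible. We also do not treat edge-dependent rewiring rates, which destroy the symmetry used in Proposition 3.1.
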